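# A short proof of the Chen–Belabbas theorem on optimal actuators for positive definite systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a single-input linear system whose matrix is symmetric positive definite with distinct eigenvalues, Chen and Belabbas found all unit actuators that minimize the worst-case infinite-horizon control energy. They also found the minimal energy and all the worst initial states. We give a short, self-contained proof of their full theorem. It consists of a root count for one polynomial and two sums of squares. It needs no determinants, no Perron–Frobenius theory and no analysis of critical points.

## 1. Introduction

Let $A$ be a real $n\times n$ matrix whose eigenvalues have positive real parts. Suppose that the system
$$
\dot x(t)=Ax(t)+bu(t),\qquad x(t)\in\mathbb R^n,\quad u(t)\in\mathbb R,
$$
is to be steered from $x_0$ to the origin at the cost $\int_0^\infty u(t)^2\,dt$. When $(A,b)$ is controllable, the least cost is $x_0^\top W(b)^{-1}x_0$, where
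$$
W(b):=\int_0^\infty e^{-At}bb^\top e^{-A^\top t}\,dt \tag{1}
$$
(see Brockett, 1970). The vector $b$ is called the actuator. The cost is homogeneous in $x_0$ and in $b$, so both are taken on the unit sphere $S^{n-1}$.

**Problem formulation.** The worst-case energy of an actuator is
$$
E(b):=\max_{x\in S^{n-1}}x^\top W(b)^{-1}x,
$$
with $E(b):=\infty$ if $W(b)$ is singular. When it is finite, $E(b)$ is both the largest eigenvalue and the operator norm of the positive definite matrix $W(b)^{-1}$. The maximizers $x$ are then the corresponding unit eigenvectors. The design problem asks for
$$
\phi:=\min_{b\in S^{n-1}}E(b),
$$
and for the set $\arg\phi$ of pairs $(x,b)$ of unit vectors with $x^\top W(b)^{-1}x=E(b)=\phi$.

Chen and Belabbas (2017) solved this problem for symmetric positive definite $A$ with distinct eigenvalues. Theirs is the only earlier proof of the result that we know of. It has four stages:

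1. The Cauchy determinant is evaluated by induction, and cofactors give the signs of an inverse Cauchy matrix.
2. The Perron–Frobenius theorem shows that the smallest eigenvalue of $W(b)$ is simple, and gives the signs of its eigenvector.
3. That eigenvalue is differentiated along the sphere.
4. Its critical points among controllable actuators are classified, and the global optimum is located among them.

Later work has addressed finite horizons. Geshkovski and Zuazua (2022) use the Brunovsky normal form to optimize an upper bound for the cost. Trélat and Zuazua (2026) compare actuators of different ranks. For normal matrices with simple spectrum and sufficiently short horizons, they also prove that the optimal spectral weights of a single actuator are unique.

**Outline of contribution.** We reprove the theorem of Chen and Belabbas in full. We keep their reduction to a Cauchy matrix and their idea of using the signs of its inverse. Stage 1 is replaced by a root count, in which no entry of the inverse is computed. Stages 2–4 are replaced by formulas (4) and (5) below. Formula (4) excludes every non-optimal actuator by means of one test vector. Formula (5) gives the energy and the worst initial states of the remaining actuators. The existence of an optimum follows along the way.

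The devices are classical, and our contribution is their use on this theorem. The polynomial in the root count underlies the inversion of Cauchy matrices by interpolation (Schechter, 1959). Formula (4) rests on the Cauchy–Schwarz inequality that allocates weights in optimal experimental design. Trélat and Zuazua (2026, Proposition 2.6) use that inequality for their small-time coefficient, and Pukelsheim and Studden (1993) solve an eigenvalue design problem through one well-chosen direction. Formula (5) is the quadratic form of a graph Laplacian, a standard optimality certificate for the semidefinite relaxation of max-cut (see Hong, Lee and Wei, 2021, Lemma 1).

Section 2 states the theorem and contains the entire proof, and Section 3 summarizes. The Appendix supports a remark on finite horizons and is not needed for the theorem.

## 2. Solution of the minimax problem for positive definite systems

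Let $A$ be symmetric with eigenvalues
$$
0<\lambda_1<\cdots<\lambda_n .
$$
If $A=\Theta\Lambda\Theta^\top$ with $\Theta$ orthogonal, the substitution $(A,x,b)\mapsto(\Lambda,\Theta^\top x,\Theta^\top b)$ preserves norms and energies. We may therefore take $A=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. Then (1) becomes
$$
W(b)=\operatorname{diag}(b)\,\Psi\operatorname{diag}(b),\qquad
\Psi:=\left[\frac1{\lambda_i+\lambda_j}\right]_{ij}. \tag{2}
$$
The matrix $\Psi$ is positive definite, being the Gram matrix in $L^2(0,\infty)$ of the linearly independent functions $e^{-\lambda_it}$.

**Definition 1.** A *signature matrix* is a diagonal matrix with diagonal entries $\pm1$. We write $\Sigma$ for the set of $n\times n$ signature matrices, and put
$$
\sigma_*:=\operatorname{diag}\big(-1,1,\dots,(-1)^n\big).
$$

With $\mathbf 1:=(1,\dots,1)^\top$, set
$$
P=[p_{ij}]:=\sigma_*\Psi^{-1}\sigma_*,\qquad r:=P\mathbf 1,\qquad \rho:=\sum_i r_i .
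$$
Thus $P$ is symmetric, $r_i$ is its $i$-th row sum, and $\rho$ is the sum of all its entries.

**Theorem 1** (Chen and Belabbas). *Let $A=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ with $0<\lambda_1<\dots<\lambda_n$.*

1. *The optimal value is $\phi=\rho=\mathbf 1^\top\sigma_*\Psi^{-1}\sigma_*\mathbf 1$.*
2. *The vector $r=\sigma_*\Psi^{-1}\sigma_*\mathbf 1$ has positive entries. If $v_*$ is the vector with entries $\sqrt{r_i/\phi}$, then*
$$
\arg\phi=\{(\pm\sigma v_*,\ \sigma\sigma_*v_*)\mid\sigma\in\Sigma\},
$$
*and this set has $2^{n+1}$ elements.*

Subsection 2.1 shows that $P$ has positive entries, Subsection 2.2 compares $E(b)$ with $\rho$, and Subsection 2.3 reads off the theorem.

### 2.1 Sign pattern of the inverse

**Proposition 1.** *All entries of $P$ are positive. In particular, every $r_i$ is positive, and so is $\rho$.*

*Proof.* Fix $j$, let $c$ be the $j$-th column of $\Psi^{-1}$, and consider the polynomial
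$$
f(s):=\sum_i c_i\prod_{k\ne i}(s+\lambda_k).
$$
The value $f(\lambda_m)=(\Psi c)_m\prod_k(\lambda_m+\lambda_k)$ is zero for $m\neq j$ and nonzero for $m=j$. So $f$ is a nonzero polynomial of degree at most $n-1$ with $n-1$ positive roots. It has no other roots, and hence keeps one strict sign on $(-\infty,0)$. Now
$$
f(-\lambda_i)=c_i\prod_{k\ne i}(\lambda_k-\lambda_i),
$$
and the product has exactly $i-1$ negative factors. Therefore $c_1,\dots,c_n$ are nonzero and alternate in sign. Moreover $c_j>0$, since it is a diagonal entry of the positive definite matrix $\Psi^{-1}$. Thus $p_{ij}=(-1)^{i+j}c_i>0$. ∎

### 2.2 The worst-case energy and two sums of squares

**Proposition 2.** *Let $b\in S^{n-1}$.*

1. *If $\rho b_i^2\ne r_i$ for some $i$, then $E(b)>\rho$.*
2. *If $\rho b_i^2=r_i$ for all $i$, then $E(b)=\rho$, and the unit vectors $x$ with $x^\top W(b)^{-1}x=\rho$ are exactly $\pm\sigma_*b$.*

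*Proof.* If some $b_i$ is zero, we are in case 1 because $r_i>0$, and $E(b)=\infty$ by (2). Otherwise the diagonal matrix $D:=\sigma_*\operatorname{diag}(b)$ is invertible, and (2) gives
$$
W(b)^{-1}=D^{-1}PD^{-1}. \tag{3}
$$

*Case 1.* By (3), the matrix $W(b)^{-1}$ sends the unit vector $D\mathbf 1=\sigma_*b$ to $D^{-1}r$. Its operator norm $E(b)$ therefore satisfies
$$
E(b)^2\ \ge\ \sum_i\frac{r_i^2}{b_i^2}\ =\ \rho^2+\sum_i\Big(\frac{r_i}{b_i}-\rho b_i\Big)^2 . \tag{4}
$$
To check the equality, expand the squares and use $\sum_i r_i=\rho$ and $\sum_i b_i^2=1$. By hypothesis the last sum in (4) is positive, so $E(b)>\rho$.

*Case 2.* Write an arbitrary $x\in\mathbb R^n$ as $x=Dy$. Then $\rho\|x\|^2=\sum_i r_iy_i^2=\sum_{i,j}p_{ij}y_i^2$. By (3) and the symmetry of $P$,
$$
\rho\|x\|^2-x^\top W(b)^{-1}x\ =\ \sum_{i,j}p_{ij}\,(y_i^2-y_iy_j)\ =\ \sum_{i<j}p_{ij}\,(y_i-y_j)^2 . \tag{5}
$$
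By Proposition 1, the right side is nonnegative, and it vanishes exactly when all the $y_i$ are equal. That happens exactly when $x$ is a multiple of the unit vector $D\mathbf 1=\sigma_*b$. ∎

### 2.3 Proof of Theorem 1

The numbers $r_i/\rho$ are positive and sum to one. So the equations $\rho b_i^2=r_i$ have exactly $2^n$ solutions $b$, all on $S^{n-1}$. By Proposition 2, $E=\rho$ at these points and $E>\rho$ elsewhere on the sphere. Hence $\phi=\rho$, and the optimal actuators are the vectors obtained from $v_*$ by changing signs.

Each of them can be written uniquely as $b=\sigma\sigma_*v_*$ with $\sigma\in\Sigma$. By Proposition 2, its worst initial states are the two vectors $\pm\sigma_*b=\pm\sigma v_*$. This gives the stated $2^{n+1}$ pairs. ∎

**Remark 1.** Every pair $(x,b)\in\arg\phi$ has nonzero entries and satisfies $x=\pm\sigma_*b$. The interlacing sign pattern, which Chen and Belabbas prove first as their Proposition 1, is thus a consequence here.

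**Remark 2.** After Proposition 1, the proof uses only the factorization $W(b)=\operatorname{diag}(b)\Psi\operatorname{diag}(b)$, the positive definiteness of $\Psi$, and the inequalities $p_{ij}>0$. Suppose that the integral (1) is taken over $[0,T]$ with $0<T<\infty$, and that $\Psi$ is replaced by
$$
\Psi_T:=\left[\int_0^Te^{-(\lambda_i+\lambda_j)t}\,dt\right]_{ij}.
$$
The factorization persists, and the Appendix verifies the other two properties. So Theorem 1 also holds in this setting, for real eigenvalues $\lambda_1<\dots<\lambda_n$ of any signs.

## 3. Summary

For a symmetric positive definite system matrix with distinct eigenvalues, the theorem of Chen and Belabbas reduces to the positivity of the entries of $P=\sigma_*\Psi^{-1}\sigma_*$, which follows from a root count. One sum of squares shows that the worst-case energy exceeds the sum of the entries of $P$ unless the squared entries of the actuator are proportional to the row sums of $P$. A second shows that those actuators attain this value, and identifies their worst initial states. The argument relies on orthogonal diagonalization, and we make no claim about nonsymmetric system matrices.

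## Appendix

We verify the two properties of $\Psi_T$ used in Remark 2, by the classical total positivity argument (see Karlin, 1968).

A nontrivial real combination of $m$ exponentials with distinct real exponents has at most $m-1$ real zeros. This follows by induction: divide by one exponential, differentiate, and apply Rolle's theorem. In particular, the Gram matrix $\Psi_T$ is positive definite.

It also follows that $\Delta(\alpha,t):=\det[e^{-\alpha_kt_l}]_{k,l=1}^m$ is nonzero whenever $\alpha$ and $t$ are strictly increasing $m$-tuples. Such pairs $(\alpha,t)$ form a convex set, so $\Delta$ has constant sign on it. For strictly increasing $\alpha$ and $\beta$, the integral form of the Cauchy–Binet formula gives
$$
\det\left[\int_0^Te^{-(\alpha_k+\beta_l)s}\,ds\right]_{k,l=1}^m
=\int_{0<t_1<\dots<t_m<T}\Delta(\alpha,t)\,\Delta(\beta,t)\,dt>0 .
$$
Thus every minor of $\Psi_T$ is positive. By Cramer's rule, $(-1)^{i+j}(\Psi_T^{-1})_{ij}>0$ for all $i$ and $j$. ∎
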